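# A Short Proof of the Stability Criterion for 2-Agent Loss-Aversion-Based Switched Systems with Quadratic Payoffs and Complex Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two loss-averse agents with scalar states and quadratic payoffs are considered, under the assumption that no mode of their pseudo-gradient dynamics has a real eigenvalue. For this system, Yan and Hayakawa decide stability of the Nash equilibrium from the sign of an integrated radial growth rate, treating 3 cases separately. A single short proof is given for all 3 cases. It replaces the geometry of the switching domains by one scalar threshold per agent and includes the linearization step. In the generic case, where neither payoff has a critical point at the equilibrium, an explicit Lyapunov function gives a still shorter proof and shows that the equilibrium is always locally exponentially stable.

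## I. Introduction

In noncooperative game theory, selfish adjustment is commonly modeled by pseudo-gradient dynamics, in which each agent moves in proportion to its own marginal payoff [2]. The proportionality factor, or sensitivity, need not be constant. Bowling and Veloso [3] let an agent move faster while it is losing. Prospect theory [4] led Yan and Hayakawa [1] to the opposite rule, under which an agent slows down while its payoff falls. With two agents, this gives a planar switched system with 4 modes. The system has memory, because several modes can be consistent with one state.

Planar systems that are linear on cones can be tested by following a trajectory for one turn [5], for instance by integrating the normalized radial growth rate [6]. Linearization principles are known for discontinuous vector fields determined by the state [7], [8] and for arbitrary switching [9]. The loss-averse rule belongs to neither class.

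The main result of [1], stated there as Theorems 1, 2 and 4, is that the growth-rate test applies to the loss-averse system when all modes have nonreal eigenvalues. The proof in [1] is the only one we know. It covers the plane by 4 overlapping domains bounded by conics (Lemma 1), computes their tangents (Proposition 1), identifies the approximating cones (Lemma 3), and builds a partition separately in each of 3 cases. That linearization preserves stability and instability is then asserted without proof.

In this paper, we prove the same result without constructing the domains. An agent gains exactly when the ratio of the two sensitivities exceeds a scalar threshold. After linearization, this threshold tends to $0$ or $\pm\infty$ at the best-response lines, so the system forgets its past mode there. This one fact both defines the mode as a function of the phase and justifies the linearization. In the generic case we also give a direct Lyapunov proof, which shows that the unstable alternative of [1, Theorem 1] never occurs. No result of [1] is assumed.

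Section II sets up the model, and Section III introduces the thresholds. The stability results are stated in Section IV and illustrated in Section V. Section VI concludes, and the proofs are in the Appendix.

*Notations.* Throughout, $\{i,j\}=\{1,2\}$. Polar coordinates are written $x=r\eta(\theta)$ with $\eta(\theta)\triangleq[\cos\theta,\sin\theta]^{\rm T}$. The symbol $O(\cdot)$ refers to states approaching the equilibrium.

## II. Problem Formulation

### A. Quadratic Payoffs

Agent $i$ controls $x_i\in\mathbb R$ and receives the payoff

$$J_i(x)=\tfrac12x^{\rm T}A_ix+b_i^{\rm T}x+c_i,\qquad A_i=\begin{bmatrix}a^i_{11}&a^i_{12}\\ a^i_{12}&a^i_{22}\end{bmatrix},\qquad b_i=\begin{bmatrix}b^i_1\\ b^i_2\end{bmatrix}.$$

We assume that $a^i_{ii}<0$ and that

$$M\triangleq\begin{bmatrix}a^1_{11}&a^1_{12}\\ a^2_{12}&a^2_{22}\end{bmatrix}$$

is nonsingular. Put

$$u_i\triangleq\frac{\partial J_i}{\partial x_i},\qquad w_i\triangleq\frac{\partial J_i}{\partial x_j}.$$

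The *best-response lines* $u_1=0$ and $u_2=0$ meet at the unique Nash equilibrium $x^*$, which splits them into 4 *best-response rays*. We translate coordinates so that $x^*=0$. Then $[u_1,u_2]^{\rm T}=Mx$.

The gradient $A_ix^*+b_i$ vanishes exactly when $w_i^*\triangleq w_i(x^*)$ does. The 3 cases of [1] are therefore:

- *Case 1:* both $w_1^*$ and $w_2^*$ are nonzero.
- *Case 2:* both are zero.
- *Case 3:* exactly one is zero.

### B. Loss-Averse Pseudo-Gradient Dynamics

Agent $i$ has two sensitivities $0<\alpha_i^{\rm L}\le\alpha_i^{\rm H}$. A *mode* $k\in\{\rm LL,HL,LH,HH\}$ lists the choices of agents 1 and 2, and $\alpha_i^k$ denotes the value chosen by agent $i$. In mode $k$,

$$\dot x_i=\alpha_i^ku_i,\qquad\text{that is,}\qquad \dot x=\mathbb A_kx,\quad \mathbb A_k\triangleq{\rm diag}[\alpha_1^k,\alpha_2^k]M. \tag{1}$$

The payoff of agent $i$ then changes at the rate

$$\dot J_i^k=\alpha_i^ku_i^2+\alpha_j^kw_iu_j. \tag{2}$$

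Say that agent $i$ *objects* to mode $k$ if it uses H while $\dot J_i^k<0$, or uses L while $\dot J_i^k>0$. The switching rule of [1] reads as follows.

**(S)** The mode is kept as long as the motion raises no objection. When an objection is about to arise, the agents concerned switch. This test is repeated at the same instant until the motion can continue without objection.

A repeated switch is the *flash switching* of [1]. The initial mode is arbitrary, and all trajectories below start away from $x^*$.

## III. Thresholds Characterizing Utility Trends

Formula (2) appears in the Appendix of [1]. We divide it by $\alpha_j^ku_i^2$. Off the best-response lines, this gives

$${\rm sgn}\,\dot J_i^k={\rm sgn}\Big(\frac{\alpha_i^k}{\alpha_j^k}-h_i\Big),\qquad h_i\triangleq-\frac{w_iu_j}{u_i^2}. \tag{3}$$

The ratio depends only on the mode, and the threshold $h_i$ depends only on the state. As $r\to0$, $h_i(r\eta(\theta))$ tends to

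$$\bar h_i(\theta)\triangleq\begin{cases}h_i(\eta(\theta)),& w_i^*=0,\\ -\infty,& w_i^*u_j(\eta(\theta))>0,\\ +\infty,& w_i^*u_j(\eta(\theta))<0.\end{cases} \tag{4}$$

Indeed, if $w_i^*=0$, then $h_i$ does not depend on $r$. Otherwise,

$$h_i(r\eta)=-\frac{(w_i^*+O(r))\,u_j(\eta)}{r\,u_i(\eta)^2},$$

which diverges uniformly on every closed arc of phases that avoids the best-response rays.

The *limit system* is (1), (S) with $\bar h_i$ in place of $h_i$ in (3). This amounts to replacing $\dot J_i^k$ by its linear part $\alpha_j^kw_i^*u_j$ whenever $w_i^*\ne0$, so it is the piecewise linearized system of [1]. In Case 2 it is the original system.

**Lemma 1.** *Fix thresholds $h_1,h_2\in[-\infty,\infty]$ for which all the signs in (3) are nonzero. From any mode, repeated switching by the objecting agents ends in a mode to which nobody objects.*

## IV. Stability Analysis

We work under the standing hypothesis of [1].

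**Assumption 1.** None of the 4 matrices $\mathbb A_k$ has a real eigenvalue.

The next statement corresponds to [1, Lemma 2].

**Lemma 2.** *Under Assumption 1, $a_{12}^1a_{12}^2<0$. In every mode, $\dot\theta$ has the sign of $a_{12}^2$ and is bounded away from zero.*

The following loss of memory is the key to the proof.

**Lemma 3.** *Under Assumption 1, each best-response ray is bordered on either side by an open arc of phases on which the limit system has exactly one mode without objection. This mode is constant on the arc.*

Yan and Hayakawa observed a special case, namely Case 2 with indefinite $A_1$ and $A_2$. It is an auxiliary lemma for their Theorem 3, stated in the source file of [1].

In the limit system, the signs in (3) are constant and nonzero between finitely many phases. This is clear if $w_i^*\ne0$. If $w_i^*=0$, then $\dot J_i^k$ is a quadratic form that is positive on the rays $u_j=0$, so it vanishes on at most two lines. Hence, by Lemmas 1 and 2, rule (S) determines the mode arc by arc.

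By Lemma 3, the mode just after a best-response ray is independent of the past. Thus there is a single $2\pi$-periodic step function $K$ such that every trajectory of the limit system, from its first best-response ray onward, leaves phase $\theta$ in mode $K(\theta)$. This is the active-mode function of [1].

**Remark 1.** Trajectories of the original system are also well defined, a point presupposed in [1]. If $w_i^*=0$, the zeros of $\dot J_i^k$ lie on finitely many rays, which all modes cross in the same direction. If $w_i^*\neq0$, then (2) gives $u_j=O(u_i^2)$ at a zero $x\neq0$ of $\dot J_i^k$ near the origin. The derivative of $\dot J_i^k$ along any mode $l$ at that point is

$$\alpha_j^k\alpha_i^l\,w_i^*a_{12}^j\,u_i+O(u_i^2),$$

which is nonzero with a sign independent of $l$. So the signs just ahead of a state are nonzero and do not depend on the mode used to move. Lemma 1 supplies the next mode, and switching instants cannot accumulate. Each trajectory therefore exists and is unique while it stays near $x^*$, and for all $t\ge0$ in Case 2.

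### A. The Criterion in Cases 1–3

Following [6] and [1], define

$$\rho_k(\theta)\triangleq\frac{\eta^{\rm T}\mathbb A_k\eta}{\det[\eta,\mathbb A_k\eta]},\qquad \gamma_{\rm rg}\triangleq\int_0^{2\pi}\rho_{K(\theta)}(\theta)\,{\rm d}\theta. \tag{5}$$

In mode $k$, the numerator is $\dot r/r$ and the denominator is $\dot\theta$. Hence ${\rm d}\log r/{\rm d}\theta=\rho_k(\theta)$.

**Theorem 1** (Yan and Hayakawa [1, Theorems 1, 2 and 4]). *Let the system (1), (S) satisfy Assumption 1.*

1. *If $a_{12}^1\gamma_{\rm rg}>0$ and $a_{12}^2\gamma_{\rm rg}<0$, then $x^*$ is exponentially stable, locally in Cases 1 and 3 and globally in Case 2.*
2. *If $\gamma_{\rm rg}=0$ in Case 2, then $x^*$ is Lyapunov stable but not attractive. A trajectory starting in mode $K(\theta(0))$ is a closed orbit. Any other trajectory follows a closed orbit from its first best-response ray onward.*
3. *If $a_{12}^1\gamma_{\rm rg}<0$ and $a_{12}^2\gamma_{\rm rg}>0$, then $x^*$ is unstable.*

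**Remark 2.** In [1], statement 1 is given with asymptotic stability. Also, the quadratic forms $\dot J_i^k$ arising in Cases 2 and 3 are taken there to be indefinite, and definite forms are discussed separately. No such distinction is needed here.

### B. A Lyapunov Function in Case 1

In Case 1, the limit system uses the sensitivities

$$\hat\alpha_i\triangleq\begin{cases}\alpha_i^{\rm H},& w_i^*u_j>0,\\ \alpha_i^{\rm L},&\text{otherwise.}\end{cases}$$

Thus each agent switches where the *other* agent's marginal payoff vanishes. This suggests dividing each $u_i^2$ by the opponent's sensitivity:

$$V\triangleq|a_{12}^2|\,\frac{u_1^2}{\hat\alpha_2}+|a_{12}^1|\,\frac{u_2^2}{\hat\alpha_1}. \tag{6}$$

**Theorem 2.** *Let the system (1), (S) satisfy Assumption 1 and belong to Case 1. Then $\dot V\le-cV$ near $x^*$ for some $c>0$, so $x^*$ is locally exponentially stable. Moreover, $a_{12}^1\gamma_{\rm rg}>0$ and $a_{12}^2\gamma_{\rm rg}<0$.*

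**Remark 3.** Theorem 2 contains [1, Theorem 1] and is proved independently of Theorem 1 above. Its stability assertion needs neither $K$ nor a linearization. Remarks 7 and 8 of [1] suggest that the sensitivities or the payoff parameters might alter local stability within Case 1. As long as Assumption 1 holds, they cannot.

**Remark 4.** Squared marginal payoffs serve as a Lyapunov function in [2]. The function (6) is of the diagonal type introduced by Persidskii [10]. Piecewise ellipses also occur in the analysis of [3], for a different switching rule.

## V. Illustrative Examples

Both examples use data from [1] and satisfy Assumption 1. The proofs do not depend on them.

*Example 1.* Before translation, let

$$A_1=\begin{bmatrix}-2&-4\\-4&-9\end{bmatrix},\quad A_2=\begin{bmatrix}-6&3\\3&-2\end{bmatrix},\quad b_1=\begin{bmatrix}-10\\-5\end{bmatrix},\quad b_2=\begin{bmatrix}30\\-25\end{bmatrix},$$

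with $\alpha_1^{\rm L}=\alpha_2^{\rm L}=1$, $\alpha_1^{\rm H}=2$ and $\alpha_2^{\rm H}=3$. Here $w_1^*=20$ and $w_2^*=-15$, so Theorem 2 gives local stability without any growth rate being examined. In (6), the coefficient of $u_1^2$ is $3$ for $u_1>0$ and $1$ for $u_1<0$. The coefficient of $u_2^2$ is $2$ for $u_2>0$ and $4$ for $u_2<0$.

*Example 2.* Let

$$A_1=\begin{bmatrix}-2&4\\4&-10\end{bmatrix},\quad A_2=\begin{bmatrix}-10&-4\\-4&-2\end{bmatrix},\quad b_1=b_2=0,$$

with $\alpha_1^{\rm L}=\alpha_2^{\rm L}=1$, $\alpha_1^{\rm H}=6$ and $\alpha_2^{\rm H}=9$. This is Case 2. In each half turn, $z\triangleq u_2/u_1$ decreases from $+\infty$ to $-\infty$. The thresholds are $h_1=g(z)$ and $h_2=g(-1/z)$, where $g(s)\triangleq(12s-s^2)/5$. The function $K$ can now be read off from (3):

- For $z>0$, agent 2 uses H. Agent 1 changes to L when $h_1$ rises through $6/9$ and returns to H when $h_1$ falls through $1/9$.
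- For $z<0$, agent 1 uses H. Agent 2 changes to L when $h_2$ rises through $9/6$ and returns to H when $h_2$ falls through $1/6$.

Evaluating (5) gives $\gamma_{\rm rg}\approx-0.32$, as in [1], so $x^*$ is unstable. Any nonzero values of both $b_2^1$ and $b_1^2$, however small, move this example into Case 1 and make $x^*$ locally stable by Theorem 2.

## VI. Conclusion

For quadratic payoffs and modes with nonreal eigenvalues, we derived all 3 cases of the stability criterion of [1] from the threshold formula (3). In Case 1, the function (6) shows that the criterion always yields local stability. Like [1], we leave $\gamma_{\rm rg}=0$ in Case 3 undecided. The results of [1] on the order of mode transitions are not needed for the criterion and are not reproved here.

## References

[1] Y. Yan and T. Hayakawa, "Stability analysis of Nash equilibrium for 2-agent loss-aversion-based noncooperative switched systems," arXiv:2012.07416, 2020.

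[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica*, vol. 33, pp. 520–534, 1965.

[3] M. Bowling and M. Veloso, "Convergence of gradient dynamics with a variable learning rate," in *Proc. Int. Conf. Machine Learning*, 2001, pp. 27–34.

[4] D. Kahneman and A. Tversky, "Prospect theory: An analysis of decision under risk," *Econometrica*, vol. 47, pp. 263–291, 1979.

[5] Y. Iwatani and S. Hara, "Exact stability tests for planar and multi-modal piecewise linear systems," Univ. of Tokyo, Tech. Rep. METR 2004-38, 2004.

[6] S. Nishiyama and T. Hayakawa, "Optimal stable state-space partitioning for piecewise linear planar systems," in *Proc. Amer. Control Conf.*, 2008.

[7] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[8] D. J. W. Simpson, "On the stability of boundary equilibria in Filippov systems," arXiv:2101.04214, 2021.

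[9] I. O. Shevchenko and X. Liu, "Stability and bifurcations of planar switched linear and homogeneous systems," arXiv:2607.12189, 2026.

[10] S. K. Persidskii, "Problem of absolute stability," *Automation and Remote Control*, no. 12, 1969.

## Appendix

*Proof of Lemma 1:* Put $\lambda_k\triangleq\alpha_1^k/\alpha_2^k$. In mode $k$, agent 1 gains if and only if $\lambda_k>h_1$, and agent 2 gains if and only if $1/\lambda_k>h_2$.

If a round of switching leads from $k$ to HL, then agent 1 gains and agent 2 loses in mode $k$. Since $\lambda_{\rm HL}\ge\lambda_k$, the same is true in HL, and switching stops. By symmetry, it also stops on arrival at LH.

An endless sequence would therefore alternate between LL and HH, with both agents gaining in LL and both losing in HH. This requires $\lambda_{\rm HH}<\lambda_{\rm LL}$ and $1/\lambda_{\rm HH}<1/\lambda_{\rm LL}$, which is impossible. $\square$

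*Proof of Lemma 2:* A zero of $\dot\theta=\det[\eta,\mathbb A_k\eta]$ would give a real eigenvector of $\mathbb A_k$. Hence $\dot\theta$ has constant sign on the unit circle and is bounded away from zero. Its values at $\theta=0$ and $\theta=\pi/2$ are $\alpha_2^ka_{12}^2$ and $-\alpha_1^ka_{12}^1$. $\square$

*Proof of Lemma 3:* As $\theta$ approaches a best-response ray from one side, $\bar h_i$ tends to $0$, $+\infty$ or $-\infty$. For $w_i^*\ne0$, this follows from (4). For $w_i^*=0$, the function $w_i$ is a linear form, and it is nonzero because $\partial w_i/\partial x_i=a^i_{12}\ne0$. On the unit circle, nonzero linear forms have only simple zeros, and $u_1,u_2$ have no common zero. So $\bar h_i=-w_iu_j/u_i^2$ vanishes where $u_j=0$ and has a pole where $u_i=0$.

The 4 ratios $\alpha_i^k/\alpha_j^k$ are positive and finite, so on a short enough arc they all lie strictly on one side of $\bar h_i$. Each agent then sees one fixed sign in all modes, and these two signs select the mode. $\square$

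*Proof of Theorem 1:* The reflection $x_2\mapsto-x_2$ reverses the signs of $a_{12}^1$, $a_{12}^2$ and $\gamma_{\rm rg}$, so we may assume $a_{12}^2>0$. By Lemma 2, $\theta$ increases and the duration of a turn is bounded. The hypotheses of statements 1 and 3 become $\gamma_{\rm rg}<0$ and $\gamma_{\rm rg}>0$.

Let $R\triangleq\max_{k,\theta}|\rho_k(\theta)|$ and $C\triangleq e^{2\pi R}$. Whatever the modes, $r$ changes by a factor of at most $C$ within one turn. It therefore suffices to follow the radii $r_0,r_1,\dots$ at successive passages through one fixed best-response ray.

In Case 2, the mode is $K(\theta)$ from the first passage onward, so $r_{n+1}=e^{\gamma_{\rm rg}}r_n$ at all radii. This gives statements 1 and 3. If $\gamma_{\rm rg}=0$, then $r$ stays within a factor $C^2$ of $r(0)$, and both state and mode repeat after each turn once the mode agrees with $K$. This gives statement 2.

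In Cases 1 and 3, suppose $\gamma_{\rm rg}\ne0$, and delete the phases at distance less than $\varepsilon$ from the 4 best-response rays. Take $\varepsilon>0$ so small that $16R\varepsilon\le|\gamma_{\rm rg}|/2$ and that 4 closed arcs remain, each beginning inside an arc of Lemma 3. By the uniformity in (4), there is a $\delta>0$ such that the original and limit systems have the same signs (3) on these arcs whenever $r<\delta$.

If $r_n<\delta/C$, the next turn stays in $r<\delta$. At the start of each remaining arc, Lemma 3 forces the mode to be $K(\theta)$. From there, the two systems apply the same rule to the same signs, so the mode is $K(\theta)$ throughout the arc. The deleted phases have total length $8\varepsilon$, and hence

$$\Big|\log\frac{r_{n+1}}{r_n}-\gamma_{\rm rg}\Big|\le2R\cdot8\varepsilon\le\frac{|\gamma_{\rm rg}|}{2}.$$

If $\gamma_{\rm rg}<0$ and $r(0)<\delta/C^2$, induction gives $r_n\le Ce^{n\gamma_{\rm rg}/2}r(0)$, which proves local exponential stability. If $\gamma_{\rm rg}>0$, then $r_{n+1}\ge e^{\gamma_{\rm rg}/2}r_n$ as long as $r_n<\delta/C$. Every trajectory starting in the disk $r<\delta/C$ therefore leaves it, which proves instability. $\square$

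*Proof of Theorem 2:* The coefficient of $u_i^2$ in (6) jumps only where $u_i=0$. Hence $V$ is $C^1$, and it lies between two positive multiples of $r^2$.

Let $\alpha_1,\alpha_2$ be the sensitivities in use, so that $\dot u_i=a^i_{ii}\alpha_iu_i+a^i_{12}\alpha_ju_j$. Since $a_{12}^1a_{12}^2<0$,

$$\tfrac12\dot V=|a_{12}^2|a_{11}^1\frac{\alpha_1}{\hat\alpha_2}u_1^2+|a_{12}^1|a_{22}^2\frac{\alpha_2}{\hat\alpha_1}u_2^2+|a_{12}^2|a_{12}^1\Big(\frac{\alpha_2}{\hat\alpha_2}-\frac{\alpha_1}{\hat\alpha_1}\Big)u_1u_2. \tag{7}$$

The first two terms sum to at most $-cV$ for a constant $c>0$, because $a^i_{ii}<0$. The last term vanishes unless $\alpha_i\ne\hat\alpha_i$ for some $i$.

Near $x^*$, the function $w_i$ has the sign of $w_i^*$ and is bounded away from zero. If $\alpha_j|w_iu_j|>\alpha_iu_i^2$, then by (2) the rate $\dot J_i$ has the sign of $w_i^*u_j$, so $\alpha_i=\hat\alpha_i$. Thus $\alpha_i\ne\hat\alpha_i$ forces $u_j=O(u_i^2)$, and the last term of (7) is always $O(r^3)$. Hence $\dot V\le-2cV+O(r^3)\le-cV$ near $x^*$.

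In the limit system, the last term of (7) vanishes identically, so $V$ strictly decreases. As $V$ is positively homogeneous of degree 2, a full turn reduces $r$. By (5) and Lemma 2, that turn changes $\log r$ by ${\rm sgn}(a_{12}^2)\,\gamma_{\rm rg}$. Therefore $a_{12}^2\gamma_{\rm rg}<0$ and $a_{12}^1\gamma_{\rm rg}>0$. $\square$
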